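# Near Finite Dependence with Continuous States: An Unknown Future Costs log log n Periods of Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite dependence allows a dynamic discrete choice model to be estimated from a short panel without specifying what happens after the panel ends. Hao and Kasahara (2024) find that looking two periods ahead typically suffices once the state is discretized. This paper studies continuous states. For every smooth positive transition density, finite dependence weights attain the minimax rate, and exact finite dependence is necessary for root-$n$ estimation from a fixed number of periods. For an open and dense set of densities in a smoothness class, exact finite dependence fails at every horizon, but its error can be made doubly exponentially small in the horizon. For these densities we determine the minimax rate in the number of agents $n$ and of periods $T$. Root-$n$ estimation is possible if and only if $T\ge\log_\mu\log n-O(1)$, where $\mu>2$ is explicit and does not depend on the discount factor. An asymptotically normal conditional choice probability estimator attains this threshold with unknown transitions.

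**Keywords:** dynamic discrete choice, finite dependence, short panels, minimax rates.

## 1 Introduction

Forward-looking agents respond to payoffs that arrive after the researcher stops observing them. Full-solution estimators (Rust, 1987) therefore need a model of the unobserved future. Conditional choice probability (CCP) methods (Hotz and Miller, 1993) can avoid this under *finite dependence*. If two weighted sequences of choices lead to the same distribution of states, the continuation value cancels from their comparison (Altuğ and Miller, 1998; Arcidiacono and Miller, 2011, 2019). This cancellation underlies the Euler equations of Aguirregabiria and Magesan (2013) and the short-panel identification results of Arcidiacono and Miller (2020).

Hao and Kasahara (2024) let the weights depend on the initial state and give a rank condition for 2-period finite dependence. They argue that it usually holds when choices affect a stochastic transition and the state is discretized. Also with finitely many states, Liu and Lin (2026) eliminate an unrestricted terminal value by a finite recurrence and estimate the discount factor efficiently.

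These arguments count dimensions. With $X$ states and two actions there are $2X$ transition distributions on $X$ points, so they must be linearly dependent. Productivity, wealth and health are continuous, and the count says nothing about them. Without exact cancellation, the general remedy is to wait for discounting and mixing to remove the terminal value. The resulting error bound is geometric (see Bray, 2019), so root-$n$ accuracy is guaranteed only with order $\log n$ periods.

This paper determines how many periods are needed. There are four results.

1. **Finite dependence weights cannot be improved on.** For every smooth positive transition density, the minimax risk for the payoff parameters has the order of the best trade-off between the size of the weights and their uncancelled remainder. With fixed $T$, root-$n$ estimation requires exact finite dependence (Theorem 2).

2. **Generic models have near, but not exact, finite dependence.** For an open and dense set of densities, no horizon gives exact finite dependence, and weights computed on a grid diverge as the grid is refined (Propositions 1 and 2). With bounded weights, the smallest remainder is $\exp\{-\Theta(\mu^T)\}$ (Theorem 1).

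3. **The minimax rate is explicit.** Put $T_n^*=\log_\mu\log n$. For these densities and all $T\le\log n$, the minimax risk has order
$$
n^{-\frac12+\frac1{2\nu\mu^{T-1}}}\quad\text{if }T\le T_n^*,\qquad\qquad \frac1{\sqrt{n\,(1+T-T_n^*)}}\quad\text{if }T\ge T_n^*.
$$
The constants $\mu>2$ and $\nu>1$ depend only on smoothness (Theorem 3). A known future would give the rate $(nT)^{-1/2}$, so not knowing it costs $T_n^*$ periods. This is the main result.

4. **The transitions need not be known.** Two ridge regressions give an asymptotically normal estimator that attains the second rate once $T$ exceeds $T_n^*$ by a constant (Theorem 4).

The term *near finite dependence*, and the device of solving for products of weights and probabilities, are due to Hao and Kasahara (2024). Theorem 2 adapts the modulus-of-continuity method of Donoho and Liu (1991) and Donoho (1994). Its fixed-$T$ conclusion parallels the range conditions of van der Vaart (1991) and Severini and Tripathi (2012). Completeness is known to be generic in other settings (Chen et al., 2014; Andrews, 2017). Cancelling more frequencies at each date, while smoothing damps the rest, is the idea of Lebeau and Robbiano (1995) for the heat equation; Phung, Wang and Xu (2017) treat controls at discrete dates. Theorem 4 uses debiasing as in Chernozhukov et al. (2018) and Bennett et al. (2023). The latter assume that an exact debiasing function exists, whereas here none exists for any finite $T$.

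Section 2 sets out the model, and Section 3 studies the weights. Section 4 treats estimation. Section 5 extends the results to switching costs and analytic densities. Proofs are in the Appendix.

## 2 Dynamic discrete choice model

### 2.1 Baseline model

An agent in state $x_t\in\mathcal X=[0,1]^k$ chooses $d_t\in\mathcal D=\{0,\dots,D\}$, where $D\ge1$. We observe $n$ independent histories $(x_1,d_1,\dots,x_T,d_T,x_{T+1})$.

**Assumption 1 (Payoffs and shocks).** In periods $t\le T$, action $d$ pays $z_d(x_t)^\top\theta+\epsilon_t(d)$, where $\theta\in\mathbb R^K$ and $z_0=0$. The shocks are i.i.d. centered Type-I extreme value. Given the past, $x_{t+1}$ has density $f_t(\cdot\mid x_t,d_t)$. The functions $z_d$ and the discount factor $\beta\in(0,1)$ are known.

**Assumption 2 (Smooth densities).** For some $\zeta>k$, the functions $z_d$, the density $\pi_1$ of $x_1$, and the $f_t$ (jointly in both states) lie in a fixed ball of the Hölder space $C^\zeta$. The densities are uniformly bounded away from zero.

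Norms and inner products without subscripts are those of $L^2$, with sums over actions and periods where these occur. Fix an orthonormal basis $e_1=1,e_2,\dots$ of $L^2(\mathcal X)$ whose span is dense in $C(\mathcal X)$ and which satisfies $\|e_j\|_{C^\zeta}\le Cj^{a_0}$ for some $a_0$. Products of Legendre polynomials, ordered by degree, are an example. Define $\Lambda e_j=je_j$ and $\|h\|_{(s)}=\|\Lambda^sh\|$.

**Assumption 3 (Unknown future).** For fixed $M>0$ and $s\ge0$, the parameters satisfy $|\theta|\le M$ and $\|V_{T+1}\|_{(s)}\le M$, where $V_{T+1}$ is the value function in period $T+1$.

The leading case is $s=0$, which restricts only the size of $V_{T+1}$. Throughout, $c$, $C$ and the constants implicit in $\asymp$ depend only on the quantities fixed in the assumptions, and never on $n$ or $T$.

Let $F_{t,d}h(x)=\int h(x')f_t(x'\mid x,d)\,dx'$. The Bellman equation is $V_t=\log\sum_d\exp(z_d^\top\theta+\beta F_{t,d}V_{t+1})$. For $b=(\delta,h_1,\dots,h_{T+1})$, with $\delta\in\mathbb R^K$ and $h_t\in L^2$, define
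$$
(Ab)_{t,d}=z_d^\top\delta+\beta F_{t,d}h_{t+1}-h_t,\qquad t\le T. \tag{1}
$$
The Hotz–Miller inversion for the CCPs $p_t(d\mid x)$ reads
$$
\log p=Ab^0,\qquad b^0=(\theta,V_1,\dots,V_{T+1}). \tag{2}
$$

Write $\pi_t$ for the density of $x_t$, and $q_t=\pi_tp_t$ for that of $(x_t,d_t)$. The Bellman equation bounds $V_1,\dots,V_T$ uniformly. Hence $p_t$, $\pi_t$ and $q_t$ lie in a fixed ball of $C^\zeta$ and are bounded away from zero.

### 2.2 Finite dependence property

For functions $m_t$ on $\mathcal X\times\mathcal D$, put
$$
\bar m_t=\sum_dm_t(\cdot,d),\qquad F_t^*m_t=\sum_d\int m_t(x,d)f_t(\cdot\mid x,d)\,dx,\qquad Z(m)=\sum_{t,d}\int m_t(x,d)z_d(x)\,dx.
$$
Call $r(m)=\beta F_T^*m_T$ the *remainder* of $m=(m_1,\dots,m_T)$. Summation by parts gives
$$
\langle m,Ab\rangle=Z(m)^\top\delta-\langle\bar m_1,h_1\rangle+\sum_{t<T}\langle\beta F_t^*m_t-\bar m_{t+1},h_{t+1}\rangle+\langle r(m),h_{T+1}\rangle. \tag{3}
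$$

**Definition 1 (Flow).** The sequence $m$ is a *flow* if $\bar m_{t+1}=\beta F_t^*m_t$ for all $t<T$. For $\ell\in\mathbb R^K$, let $\mathcal M_T(\ell)$ be the set of square-integrable flows with $\bar m_1=0$ and $Z(m)=\ell$.

By (2) and (3), each $m\in\mathcal M_T(\ell)$ gives an estimating equation
$$
\langle m,\log p\rangle=\ell^\top\theta+\langle r(m),V_{T+1}\rangle. \tag{4}
$$
Flows and remainders are defined in the same way when the $m_t$ are finite signed measures.

**Definition 2 (Exact finite dependence).** An *exact relation* is a nonzero flow of finite signed measures with $\bar m_1=0$ and $r(m)=0$.

This includes the $\rho$-period finite dependence of Arcidiacono and Miller (2019) and Hao and Kasahara (2024). Fix $(x,d)$ with $d\ne0$. Let $\mathrm w_t$ be integrable decision weights that sum to one over actions, and let $\kappa_t$ be the signed density of $x_t$ that they induce. Take $T=\rho+1$, let $m_1$ put mass $1$ on $(x,d)$ and $-1$ on $(x,0)$, and for $t\ge2$ set
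$$
m_t(x',d')=\beta^{t-1}\big[\kappa_t(x'\mid x,d)\,\mathrm w_t(x',d'\mid x,d)-\kappa_t(x'\mid x,0)\,\mathrm w_t(x',d'\mid x,0)\big]. \tag{5}
$$
Then $m$ is a flow, and $\rho$-period finite dependence says that $r(m)=0$. Our estimators use flows directly and never need the factorization (5).

## 3 Solving for the decision weights

### 3.1 Exact finite dependence

Call $f_t$ *complete* if the only finite signed measure $m_t$ on $\mathcal X\times\mathcal D$ with $F_t^*m_t=0$ is zero. No finite-state model is complete.

A *grid model*, as in Tauchen (1986), partitions $\mathcal X$ into finitely many cells and picks one point in each. Its transition probabilities are the integrals of $f_t$ over the cells.

**Proposition 1.** *Suppose Assumption 2 holds and every $f_t$ is complete.*

*(a) There is no exact relation for any $T$.*

*(b) Fix $\rho$, and consider grid models whose largest cell diameter tends to zero. If each has $\rho$-period finite dependence at some $(x,d)$ with $d\neq0$, then the largest absolute decision weight tends to infinity.*

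**Example 1.** Let $x_{t+1}$ be $N(c_d+\varrho_dx_t,\sigma_d^2)$ truncated to $[0,1]$, where every $\varrho_d\ne0$ and the $\sigma_d$ are distinct. This density is complete, as shown in the Appendix.

### 3.2 Generic transition densities

Fix $\alpha,\gamma>a_0+1$, which measure smoothness in the current and the next state. Expand a transition density as
$$
f(x'\mid x,d)=1+\sum_{i\ge1,\,j\ge2}B_{d,ij}\,i^{-\alpha}j^{-\gamma}e_i(x)e_j(x'), \tag{6}
$$
and set $B_{d,i1}=0$. We identify functions with their coefficient sequences, so that $F_dh=\Lambda^{-\alpha}B_d\Lambda^{-\gamma}h$ when $h$ has mean zero.

For real $J\ge1$, let $P_J$ project onto the span of $\{e_j:j\le J\}$, and let $E_J$ be the mean-zero functions in that span. Let $\Pi=1-P_1$ remove the mean. Define
$$
\|f\|_*=\max_d\sup_{J\ge1}J^{-1/2}\|P_JB_dP_J\|.
$$
The scaling reflects the fact that a $J\times J$ matrix with independent, bounded, centered entries has norm $O(\sqrt J)$.

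Let $\mathcal F$ be the set of positive transition densities with $\|f\|_*<\infty$, with distance measured by this norm on the coefficients. On a dyadic block $i\asymp I$, $j\asymp J$, we have $\sum|B_{d,ij}|\le CIJ\|f\|_*$, so (6) converges in $C^\zeta$. With the Legendre basis, $\mathcal F$ contains every positive $C^\infty$ transition density.

**Assumption 4 (Regressors).** Each component of $\Lambda^\alpha z_d$ is in $L^2$, and $z_d^\top\delta=0$ for all $d$ only if $\delta=0$.

**Definition 3 (Rich density).** Put $L=4(D+1)$. A density $f\in\mathcal F$ is *rich* if there are $c_0>0$ and $J_0\ge1$ such that, for all $J\ge J_0$,
$$
\sum_{d\ge1}\big\|P_{LJ}\{\Lambda^\alpha z_d^\top\delta+\beta(B_d-B_0)g\}\big\|\ge c_0\big(|\delta|+\sqrt J\|g\|\big)\quad\text{for all }\delta\in\mathbb R^K,\ g\in E_J, \tag{R1}
$$
$$
\Big\|P_{LJ}\sum_dB_d^\top y_d\Big\|\ge c_0\sqrt J\,\|y\|\quad\text{for all }y=(y_0,\dots,y_D)\text{ with }P_Jy_d=y_d. \tag{R2}
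$$

These are quantitative rank conditions on tall matrices. By (R1), choices respond to every low-frequency change in next period's value. By (R2), a higher-frequency change in that value can imitate any low-frequency change in current payoffs.

**Proposition 2.** *Suppose Assumption 4 holds.*

*(a) Take any $f\in\mathcal F$ and any sufficiently small $\eta>0$. Add independent uniform $[-\eta,\eta]$ variables to the coefficients $B_{d,ij}$, $j\ge2$. The resulting density is rich with probability one.*

*(b) Rich densities form an open and dense subset of $\mathcal F$, and the constants $(c_0,J_0)$ can be chosen locally uniformly.*

*(c) Every rich density is complete.*

**Assumption 5 (Rich transitions).** The $f_t$ are rich with common constants, and $\sup_t\|f_t\|_*<\infty$.

For fixed $T$, or for time-invariant transitions, this assumption is generic in $\mathcal F$. It also allows $f_t$ to move arbitrarily over time within a neighborhood of a rich density.

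### 3.3 Near finite dependence

Define
$$
\mu=2+\frac{\gamma-1/2}{\alpha},\qquad \nu=\mu-1+\frac s\alpha,\qquad H_T=\nu\mu^{T-1}.
$$
The following matching bounds drive the rest of the paper.

**Proposition 3.** *Under Assumptions 2, 4 and 5, there are constants $C$ and $R_0\ge2$ such that the following hold for all $T\ge1$ and $R\ge R_0$.*

*(a) Every $b=(\delta,h_1,\dots,h_{T+1})$ satisfies*
$$
|\delta|+\|\Pi h_1\|\le CR\Big\{\sum_{t\le T}\beta^t\|(Ab)_t\|+R^{-H_T}\|h_{T+1}\|_{(s)}\Big\}.
$$

*(b) For every unit vector $\delta$, there are $h_1=0,h_2,\dots,h_{T+1}$ with*
$$
\|(Ab)_t\|\le C2^{-t}/R\quad(t\le T),\qquad \|h_{T+1}\|_{(s)}\le CR^{H_T-1}.
$$

*The same constants apply to any window of consecutive periods.*

The exponent arises as follows. Recovering $J$ coefficients of the value function from choices amplifies noise by $J^\alpha$. One transition damps the remaining coefficients by $J^{-\alpha(\mu-1)}$. When the two effects are balanced, an error of $G$ times the noise becomes an error of $G^{1/\mu}$ times the noise one period earlier. Part (b) constructs a change in the future for which nothing better is possible.

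**Theorem 1 (Near finite dependence).** *Under Assumptions 2, 4 and 5, the following hold for all $T\ge1$ and $R\ge R_0$.*

*(a) Let $|\ell|\le1$, and let $\phi$ have mean zero and $\|\phi\|\le1$. There is a flow with $\bar m_1=\phi$, $Z(m)=\ell$,*
$$
\|m_t\|\le CR\beta^t\qquad\text{and}\qquad\|r(m)\|_{(-s)}\le CR^{1-H_T}.
$$

*(b) If $|\ell|=1$, every $m\in\mathcal M_T(\ell)$ with $\|m\|\le R/C$ has $\|r(m)\|_{(-s)}\ge R^{1-H_T}/C$.*

To compare two actions at one state, take $\phi$ proportional to the difference between their transition densities. With $R=R_0$, part (a) cancels this difference over the next $T$ periods up to an error $Ce^{-c\mu^T}$. The norm of the flow is bounded uniformly in $T$.

## 4 Estimation

### 4.1 Finite dependence weights are minimax

Suppose first that $f_t$ and $\pi_1$ are known. Define
$$
\mathcal R_{n,T}=\inf_{\hat\theta}\ \sup_{\theta,V_{T+1}}\mathbb E|\hat\theta-\theta|,\qquad 
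\mathcal B_{n,T}=\sup_{|\ell|=1}\ \inf_{m\in\mathcal M_T(\ell)}\Big\{\frac{\|m\|}{\sqrt n}+\|r(m)\|_{(-s)}\Big\}.
$$
In $\mathcal R_{n,T}$, the infimum is over all estimators and the supremum is over the set in Assumption 3.

**Theorem 2.** *Under Assumptions 1–3, uniformly over $1\le T\le\log n$,*
$$
\mathcal R_{n,T}\asymp\min\{1,\mathcal B_{n,T}\}.
$$
*For fixed $T$, $\mathcal R_{n,T}=O(n^{-1/2})$ if every $\mathcal M_T(\ell)$ with $\ell\neq0$ contains an exact relation. Otherwise $\sqrt n\,\mathcal R_{n,T}\to\infty$.*

The upper bound is attained by a debiased sample version of (4). The theorem makes no genericity assumption. In Example 1, for instance, no estimator achieves the root-$n$ rate uniformly from any fixed number of periods.

### 4.2 The number of periods needed

**Theorem 3 (Main result).** *Let $T_n^*=\log_\mu\log n$. Under Assumptions 1–5, uniformly over $1\le T\le\log n$,*
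$$
\mathcal R_{n,T}\asymp\mathcal B_{n,T}\asymp
\begin{cases}
n^{-\frac12+\frac1{2H_T}},&T\le T_n^*,\\[4pt]
\{n(1+T-T_n^*)\}^{-1/2},&T\ge T_n^*.
\end{cases}
$$
*In particular, $\mathcal R_{n,T_n}=O(n^{-1/2})$ if and only if $T_n\ge T_n^*-O(1)$.*

**Example 2.** If $\gamma=\alpha+1/2$ and $s=0$, then $\mu=3$ and $\nu=2$. The rates for $T=1,2,3,4$ are
$$
n^{-1/4},\qquad n^{-5/12},\qquad n^{-17/36},\qquad n^{-53/108}.
$$
Looking two periods ahead corresponds to $T=3$. The root-$n$ rate needs $\log_3\log n+O(1)$ periods.

The threshold does not depend on $s$. It is also unchanged if Assumption 3 instead bounds $\|V_{T+1}\|_\infty$, because $\|h\|\le\|h\|_\infty\le C\|h\|_{(s)}$ for $s>a_0+1/2$. The discount factor affects only the constants, which we have not evaluated.

Special structure, such as a renewal action or an exogenous state variable, can violate richness. Theorem 3 does not apply to such models. Their rate is given by Theorem 2 whenever Assumptions 1–3 hold.

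### 4.3 CCP estimator with unknown transitions

Take $s=0$ and split the sample in half. On the first half, estimate the density of $(x_t,d_t,x_{t+1})$ for each $t$, and clip it to fixed positive bounds that contain the truth. Let $\hat q_t$, $\hat\pi_t$, $\hat p_t$ and $\hat f_t$ be the implied marginals and conditionals.

Over a bounded set of densities in $C^\zeta([0,1]^{2k})$, standard boundary-corrected wavelet estimators have expected squared sup-norm error $O((\log n/n)^{\zeta/(\zeta+k)})$; see Giné and Nickl (2016, Section 5.1). Fix $a$ with $1/4<a<\zeta/(2\zeta+2k)$. Then, for $T\le\log n$,
$$
\mathbb E\Delta^2\le Cn^{-2a},\qquad\text{where }\ \Delta^2=\sum_{t\le T}\big(\|\hat q_t-q_t\|_\infty^2+\|\hat f_t-f_t\|_\infty^2\big). \tag{7}
$$

Choose an integer $Q$ with $a(2-2^{1-Q})>1/2$, and put $\rho=T-Q$. Let $\hat A$ be the operator (1) built from $\hat f$, and let $\hat A_\rho$ be its version for periods $1,\dots,\rho$. To estimate $\ell^\top\theta$ with $|\ell|=1$, write $\boldsymbol\ell=(\ell,0,\dots,0)$ and solve
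$$
\hat b=(\hat\theta,\hat V_1,\dots,\hat V_{T+1})=\arg\min_b\ \|\hat Ab-\log\hat p\|^2+n^{-2a}\|b\|^2,
$$
$$
\hat m=\arg\min_m\ \|\hat A_\rho^*m-\boldsymbol\ell\|^2+n^{-2a}\|m\|^2.
$$
The second problem takes the place of the Moore–Penrose step of Hao and Kasahara (2024). With $\mathbb P_n$ the average over the second half of the sample, the estimator is
$$
\hat\vartheta=\ell^\top\hat\theta+\sum_{t\le\rho}\langle\hat m_t,\log\hat p_t-(\hat A\hat b)_t\rangle+\mathbb P_n\hat\psi,
$$
where
$$
\hat\psi=\sum_{t\le\rho}\Big[\frac{\hat m_t(x_t,d_t)}{\hat q_t(x_t,d_t)}\Big\{1-\beta\hat V_{t+1}(x_{t+1})+\beta\hat F_{t,d_t}\hat V_{t+1}(x_t)\Big\}-\frac{\sum_d\hat m_t(x_t,d)}{\hat\pi_t(x_t)}\Big].
$$
Let $\widehat{se}$ be the usual standard error of the sample mean $\mathbb P_n\hat\psi$.

**Theorem 4.** *Suppose $T_n^*+Q\le T\le\log n$. Along any sequence of models satisfying Assumptions 1–5 with fixed constants,*
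$$
\frac{\hat\vartheta-\ell^\top\theta}{\widehat{se}}\ \xrightarrow{d}\ N(0,1),\qquad \widehat{se}=O_p\big(\{n(1+T-T_n^*)\}^{-1/2}\big).
$$

The estimator uses neither $\alpha$, $\gamma$ nor the basis. By Theorem 3, knowledge of the transitions would not improve its rate.

## 5 Extensions

### 5.1 Switching costs

Entry models include the previous action $y_t=d_{t-1}$ in the state. Add a term $z^+(x,y,d)^\top\theta^+$ to the payoff. Assume that the components of $z^+$ are in $C^\zeta$, are linearly independent, and vanish when $y=0$ or $d=0$. Keep the transitions of $x$ unchanged. Let the density of $(x_1,y_1)$ satisfy Assumption 2, and let $V_{T+1}$ depend on $(x,y)$. Write $\mathcal R^+_{n,T}$ for the minimax risk for $(\theta,\theta^+)$.

**Proposition 4.** *Under Assumptions 1–5 with $s=0$, we have $c\,\mathcal R_{n,T}\le\mathcal R^+_{n,T}\le C\,\mathcal R_{n,T-1}$ for $2\le T\le\log n$.*

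A lagged action thus costs at most one more period, and the threshold remains $T_n^*+O(1)$.

### 5.2 Analytic transition densities

Let $\Omega(u)=u\exp(u^{1/k})$. Replace $i^{-\alpha}j^{-\gamma}$ in (6) by $\Omega(i)^{-\alpha}\Omega(j)^{-\gamma}$. In Assumption 4 and (R1), replace $\Lambda$ by the operator $e_j\mapsto\Omega(j)e_j$. With the Legendre basis, the resulting class consists of real-analytic densities.

**Proposition 5.** *Proposition 2 holds for this class. Under the corresponding Assumptions 1–5 with $s=0$, there are constants $1<\mu_-\le\mu_+$ with the following property for $T_n\le\log n$. The rate $\mathcal R_{n,T_n}=O(n^{-1/2})$ holds if $T_n\ge\log_{\mu_-}\log n$, and only if $T_n\ge\log_{\mu_+}\log n-O(1)$.*

## Appendix: Proofs

### A.1 Preliminaries

Each $F_{t,d}$ maps $L^2$ boundedly into $L^\infty$ and does not increase the sup norm. Products of these operators are therefore uniformly bounded on $L^2$. Consequently, if $u_t=v_t+\beta F_{t,0}u_{t+1}$ for $t\le T$, then
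$$
\|u_t\|\le C\sum_{\tau=t}^T\beta^{\tau-t}\|v_\tau\|+C\beta^{T+1-t}\|u_{T+1}\|. \tag{8}
$$

Define $N_J(g)=J^{1/2}\|g\|+J^{-1/2}\|\Lambda g\|$.

**Lemma 1.** *Suppose $\|P_JBP_J\|\le C\sqrt J$ for all $J\ge1$, and fix $u>1/2$. For $1\le I\le J$,*
$$
\|P_JBg\|\le CN_J(g),\qquad \|(1-P_I)\Lambda^{-u}Bg\|\le CI^{-u}N_J(g),\qquad\|\Lambda^{-u}Bg\|\le CN_J(g).
$$

*Proof.* The component $P_Jg$ contributes at most $C\sqrt J\|g\|$ to $\|P_JBg\|$. The component with indices in $(2^lJ,2^{l+1}J]$ contributes at most $C(2^lJ)^{-1/2}\|\Lambda g\|$. Summing over $l\ge0$ gives the first bound.

The first bound implies $\|P_{2^{l+1}I}Bg\|\le CN_{2^{l+1}J}(g)\le C2^{l/2}N_J(g)$. The rows of $\Lambda^{-u}Bg$ in $(2^lI,2^{l+1}I]$ therefore have norm at most $C(2^lI)^{-u}2^{l/2}N_J(g)$. Summing gives the second bound. The third follows by taking $I=1$ and adding the first row. ∎

### A.2 Proofs for Section 3

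**Proof of Proposition 1.** (a) If $r(m)=0$, completeness gives $m_T=0$. Then $F_{T-1}^*m_{T-1}=0$, so $m_{T-1}=0$. Continuing backward gives $m=0$.

(b) Suppose the weights are bounded along a subsequence. The grid flows (5), viewed as measures on $\mathcal X\times\mathcal D$, then have bounded total variation. Pass to a weak-* limit along which the initial pair $(x,d)$ also converges. The limit of $m_1$ is a difference of two distinct point masses, so it is nonzero.

For continuous $h$, the grid conditional expectation of $h$ differs from the continuous function $F_{t,d}h$ by $o(1)$, uniformly over grid points. The flow equations and the zero remainder therefore pass to the limit. This contradicts (a). ∎

**Proof for Example 1.** Write
$$
f(x'\mid x,d)=w_d(x)\exp\{-x'^2/(2\sigma_d^2)\}\exp\{x'(c_d+\varrho_dx)/\sigma_d^2\},
$$
with $w_d$ positive and continuous. Let $\tilde m_d$ be the image of $w_d(x)\,m(dx,d)$ under the injective map $x\mapsto(c_d+\varrho_dx)/\sigma_d^2$, and let $G_d$ be its Fourier transform. If $F^*m=0$, analytic continuation in $x'$ to the imaginary axis gives $\sum_de^{u^2/(2\sigma_d^2)}G_d(u)=0$ for all real $u$.

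Suppose some $\tilde m_d$ is nonzero, and choose the one with the smallest $\sigma_d$. All the $G_{d'}$ are bounded, so $|G_d(u)|\le Ce^{-cu^2}$. Thus $\tilde m_d$ has a real-analytic density on $\mathbb R$. Since it has compact support, it is zero, a contradiction. ∎

**Proof of Proposition 2.** (a) Write the perturbation as $\eta\xi_d$. Since $\sum_{i,j}i^{a_0-\alpha}j^{a_0-\gamma}<\infty$, the perturbed density is positive for small $\eta$. We use two published facts.

- An $N\times N$ matrix with independent centered entries in $[-1,1]$ has norm at most $C\sqrt N$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5).
- A linear combination of independent uniform $[-1,1]$ variables, with a unit coefficient vector, has density at most $1/\sqrt2$ (Ball, 1986).

By the first fact and the Borel–Cantelli lemma, almost surely $\|P_N\xi_dP_N\|\le C\sqrt N$ for all large $N$. In particular, the perturbed density is in $\mathcal F$.

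The next step is the standard net argument for tall random matrices. Let $G=G_0+\eta\xi$ be $N\times N'$, where $G_0$ is fixed and $\xi$ has independent uniform $[-1,1]$ entries. Let $S\subset\mathbb R^N$ be a fixed subspace with $N'+\dim S\le N/2$. We claim that for each $C'$ there is $c>0$, depending only on $C'$ and $\eta$, such that
$$
\Pr\Big\{\|G\|\le C'\sqrt N\ \text{ and }\ \min_{\|g\|=1}\operatorname{dist}(Gg,S)\le c\sqrt N\Big\}\le e^{-N}. \tag{9}
$$

Take a $(c/C')$-net of the unit sphere in $\mathbb R^{N'}$, and a $c\sqrt N$-net of the ball of radius $C'\sqrt N$ in $S$. They can be chosen to give at most $(3C'/c)^{N/2}$ pairs $(g,w)$. On the event in (9), some pair satisfies $\|Gg-w\|\le3c\sqrt N$. The coordinates of $Gg$ are independent with densities at most $1/(\sqrt2\eta)$, so for a given pair this has probability at most $(Cc/\eta)^N$. The union bound is $(C\sqrt{C'c}/\eta)^N$, which proves (9) for small $c$.

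For (R2), apply (9) with $S=\{0\}$ to the map $y\mapsto P_{LJ}\sum_dB_d^\top y_d\in E_{LJ}$. Its matrix has $\lfloor LJ\rfloor-1$ rows and $(D+1)\lfloor J\rfloor$ columns.

For (R1), condition on $\xi_0$. Apply (9) to $P_{LJ}(B_1-B_0)$ restricted to $E_J$, with $S=\{P_{LJ}\Lambda^\alpha z_1^\top\delta:\delta\in\mathbb R^K\}$.

These matrices depend on $J$ only through $\lfloor LJ\rfloor$. By Borel–Cantelli, almost surely and for all large $J$, (R2) holds and the left side of (R1) is at least $c\sqrt J\|g\|$. By Assumption 4, for large $J$ that left side is also at least $c|\delta|-C\sqrt J\|g\|$. A suitable convex combination of these two bounds gives (R1).

(b) A perturbation of norm $\varepsilon$ changes the left sides of (R1) and (R2) by at most $C\varepsilon\sqrt J\|g\|$ and $C\varepsilon\sqrt J\|y\|$. This gives openness with locally uniform constants. Density follows from (a) by letting $\eta\to0$ along a sequence.

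(c) Suppose $F^*m=0$, and put $y_{d,i}=i^{-\alpha}\int e_i(x)\,m(dx,d)$. Then $|y_{d,i}|\le Ci^{a_0-\alpha}$, and (6) gives $\sum_dB_d^\top y_d=0$ entry by entry. By (R2) and a dyadic decomposition of $(1-P_J)y_d$,
$$
c_0\sqrt J\|P_Jy\|\le\Big\|P_{LJ}\sum_dB_d^\top(1-P_J)y_d\Big\|\le C\sum_{l\ge0}(2^lJ)^{a_0+1-\alpha}.
$$
The right side tends to zero as $J\to\infty$, so $y=0$. Since the span of the basis is dense in $C(\mathcal X)$, it follows that $m=0$. ∎

**Proof of Proposition 3(a).** Put $Y_t=\|(Ab)_t\|$.

*Step 1: one period.* Suppose first that $(Ab)_{t,0}=0$ for all $t$, so that $h_t=\beta F_{t,0}h_{t+1}$. Put $g_t=\Lambda^{-\gamma}\Pi h_{t+1}$. Then
$$
(Ab)_{t,d}=z_d^\top\delta+\beta\Lambda^{-\alpha}(B_{t,d}-B_{t,0})g_t,\qquad g_t=\beta\Pi\Lambda^{-\alpha-\gamma}B_{t+1,0}\,g_{t+1}\quad(t<T).
$$
For $J\ge J_0$, apply (R1) to $(\delta,P_Jg_t)$ and Lemma 1 to $(1-P_J)g_t$. This gives
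$$
|\delta|+\sqrt J\|P_Jg_t\|\le CJ^\alpha Y_t+CN_{LJ}\big((1-P_J)g_t\big).
$$
We have $N_J(P_Jg)\le2\sqrt J\|P_Jg\|$ and $\|(1-P_J)g\|\le J^{-1}\|\Lambda(1-P_J)g\|$. Hence
$$
|\delta|+N_J(g_t)\le CJ^\alpha Y_t+CJ^{-1/2}\|\Lambda(1-P_J)g_t\|. \tag{10}
$$

For $t<T$ and $J'\ge J$, Lemma 1 with $u=\alpha+\gamma-1$ bounds the last term by $CJ^{1/2-\alpha-\gamma}N_{J'}(g_{t+1})$. For $t=T$, that term is at most $CJ^{1/2-\gamma-s}\|h_{T+1}\|_{(s)}$. The two exponents equal $\alpha(1-\mu)$ and $\alpha(1-\nu)$.

*Step 2: iteration.* For any $J_0\le J_1\le\dots\le J_T$, put $\lambda_t=J_t^\alpha$ and $S_t=|\delta|+N_{J_t}(g_t)$. Step 1 gives a constant $C_1\ge1$ such that
$$
S_t\le C_1\big(\lambda_tY_t+\lambda_t^{1-\mu}S_{t+1}\big)\quad(t<T),\qquad S_T\le C_1\big(\lambda_TY_T+\lambda_T^{1-\nu}\|h_{T+1}\|_{(s)}\big). \tag{11}
$$
Choose $\lambda_t=(2C_1/\beta)^{1/(\mu-1)}R^{\mu^{t-1}}$, which is admissible if $R_0\ge J_0^\alpha$. Then $C_1\lambda_t^{-\mu}\lambda_{t+1}=\beta/2$, so
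$$
S_t/\lambda_t\le C_1Y_t+(\beta/2)\,S_{t+1}/\lambda_{t+1}.
$$
Since $\lambda_T^{-\nu}\le R^{-H_T}$, iteration yields
$$
S_1\le CR\Big\{\sum_t(\beta/2)^tY_t+R^{-H_T}\|h_{T+1}\|_{(s)}\Big\}. \tag{12}
$$
Lemma 1 also gives $\|\Pi h_1\|\le\|\Lambda^{-\alpha}B_{1,0}g_1\|\le CS_1$.

*Step 3: general $b$.* Define $b'$ by keeping $\delta$ and $h_{T+1}$ and setting $h_t'=\beta F_{t,0}h'_{t+1}$. The differences $u_t=h_t'-h_t$ satisfy $u_t=(Ab)_{t,0}+\beta F_{t,0}u_{t+1}$ and $u_{T+1}=0$. By (8), both $\|u_t\|$ and $\|(Ab')_t\|$ are at most $C\sum_{\tau\ge t}\beta^{\tau-t}Y_\tau$. Apply Step 2 to $b'$, and use $\sum_{t=1}^\tau(\beta/2)^t\beta^{\tau-t}\le\beta^\tau$ in (12). Adding $\|u_1\|$ gives the claim. ∎

**Proof of Proposition 3(b).** By (R2), for $J\ge J_0$ the map $g\mapsto(P_JB_{t,d}g)_{d\in\mathcal D}$ on $E_{LJ}$ is onto. It has a right inverse of norm at most $1/(c_0\sqrt J)$.

Take $J_1\ge J_0$ and $J_{t+1}\ge LJ_t$, and start from $h_1=0$. Given $h_t$ in the range of $P_{J_t}$, use the right inverse to choose $g_t\in E_{LJ_t}$ with
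$$
\beta P_{J_t}B_{t,d}\,g_t=P_{J_t}\Lambda^\alpha(h_t-z_d^\top\delta)\quad\text{for all }d,\qquad N_{J_t}(g_t)\le C\big(1+\|\Lambda^\alpha h_t\|\big).
$$
Set $h_{t+1}=\Lambda^\gamma g_t$, which lies in the range of $P_{J_{t+1}}$. The low frequencies of $(Ab)_t$ then vanish, leaving
$$
(Ab)_{t,d}=(1-P_{J_t})\big(z_d^\top\delta+\beta\Lambda^{-\alpha}B_{t,d}\,g_t\big).
$$

Put $\lambda_t=J_t^\alpha$ and $S_t=1+N_{J_t}(g_t)$. Lemma 1 and Assumption 4 give $\|(Ab)_t\|\le CS_t/\lambda_t$. For $u\in\{\alpha,s\}$, we also have $\|\Lambda^uh_{t+1}\|\le CJ_t^{u+\gamma-1/2}S_t$. Thus, for some $C_2\ge1$,
$$
S_1\le C_2,\qquad S_{t+1}\le C_2\lambda_t^{\mu-1}S_t,\qquad\|h_{T+1}\|_{(s)}\le C_2\lambda_T^{\nu-1}S_T. \tag{13}
$$

Choose $\lambda_t=(2C_2)^{-1/(\mu-1)}R^{\mu^{t-1}}$. If $R_0$ is large, this choice satisfies $J_1\ge J_0$ and $J_{t+1}\ge LJ_t$. Since $\lambda_{t+1}=2C_2\lambda_t^\mu$, we have $S_{t+1}/\lambda_{t+1}\le\frac12S_t/\lambda_t$. Hence $S_t/\lambda_t\le C2^{-t}/R$, and $\|h_{T+1}\|_{(s)}\le C\lambda_T^\nu/R\le CR^{H_T-1}$. ∎

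**Proof of Theorem 1.** (a) The functional $b\mapsto\ell^\top\delta-\langle\phi,h_1\rangle$ is dominated by the right side of Proposition 3(a), which is a norm of the pair $(Ab,h_{T+1})$. By the Hahn–Banach theorem, there are $m$ and $r$ with $\|m_t\|\le CR\beta^t$ and $\|r\|_{(-s)}\le CR^{1-H_T}$ such that
$$
\ell^\top\delta-\langle\phi,h_1\rangle=\langle m,Ab\rangle-\langle r,h_{T+1}\rangle
$$
for every $b$ with $\|h_{T+1}\|_{(s)}<\infty$. Comparison with (3) shows that $m$ is a flow with $Z(m)=\ell$, $\bar m_1=\phi$ and $r(m)=r$.

(b) Take $b$ from Proposition 3(b) with $\delta=\ell$. By (3),
$$
1=\langle m,Ab\rangle-\langle r(m),h_{T+1}\rangle\le C\|m\|/R+CR^{H_T-1}\|r(m)\|_{(-s)}.
$$
The claim follows after doubling $C$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** *Step 1: duality.* We first show that
$$
\mathcal B_{n,T}=\sup\big\{|\delta|:\ \|Ab\|\le n^{-1/2},\ \|h_{T+1}\|_{(s)}\le1\big\}. \tag{14}
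$$
Call the right side $\omega$. Identity (3) gives $\omega\le\mathcal B_{n,T}$. If $\omega<\infty$, then $|\delta|\le\omega\max\{\sqrt n\|Ab\|,\|h_{T+1}\|_{(s)}\}$ for all $b$. For each unit $\ell$, the Hahn–Banach argument in Theorem 1 then gives $m\in\mathcal M_T(\ell)$ with $\|m\|/\sqrt n+\|r(m)\|_{(-s)}\le\omega$.

*Step 2: lower bound.* Choose $b$ feasible in (14) with $|\delta|=\frac12\min\{1,\omega\}$. For small $\varepsilon>0$, compare the parameter values $(0,0)$ and $(\varepsilon\delta,\varepsilon h_{T+1})$. Write the difference between their value functions as $\varepsilon h_t+u_t$, so that $u_{T+1}=0$. Their choice-specific values differ by $\varepsilon h_t+w_{t,d}$, where
$$
w_{t,d}=\varepsilon(Ab)_{t,d}+\beta F_{t,d}u_{t+1}.
$$

Put $\bar w_t=\max_d|w_{t,d}|$ and $G_t=\max_d\|F_{t,d}u_{t+1}\|_\infty$. The Bellman equation gives
$$
|u_t|\le\bar w_t\le\varepsilon\max_d|(Ab)_{t,d}|+\beta G_t.
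$$
Therefore $G_T=0$ and $G_{t-1}\le C\varepsilon\|(Ab)_t\|+\beta G_t$. Young's convolution inequality yields $\sum_t\|\bar w_t\|^2\le C\varepsilon^2\|Ab\|^2\le C\varepsilon^2/n$.

By Hoeffding's lemma, the Kullback–Leibler divergence between the two CCPs at $(t,x)$ is at most $\bar w_t(x)^2/2$. The transitions are the same in both models and $\pi_t\le C$, so the divergence between the two samples is at most $C\varepsilon^2$. Fix $\varepsilon$ small. Le Cam's two-point inequality gives $\mathcal R_{n,T}\ge c|\delta|$.

*Step 3: upper bound.* For $m\in\mathcal M_T(\ell)$, use the sample split and first stage of Section 4.3, and set
$$
\hat\vartheta_m=\langle m,\log\hat p\rangle+\mathbb P_n\sum_t\Big\{\frac{m_t(x_t,d_t)}{\hat q_t(x_t,d_t)}-\frac{\bar m_t(x_t)}{\hat\pi_t(x_t)}\Big\}.
$$
Let $\chi(u)=u-1-\log u$. Given the first half of the sample, the mean of $\hat\vartheta_m-\langle m,\log p\rangle$ is
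$$
\sum_t\big\langle m_t,\ \chi(q_t/\hat q_t)-\chi(\pi_t/\hat\pi_t)\big\rangle=O(\|m\|\Delta^2). \tag{15}
$$

With the true $q_t$ and $\pi_t$, the terms in braces are martingale differences, so their sum has variance at most $C\|m\|^2$. Using the estimates changes the sum by at most $C\|m\|\Delta$ in root mean square. By (4) and (7),
$$
\mathbb E|\hat\vartheta_m-\ell^\top\theta|\le C\|m\|/\sqrt n+M\|r(m)\|_{(-s)}.
$$
Choosing a nearly optimal $m$ for each coordinate gives $\mathcal R_{n,T}\le C\mathcal B_{n,T}$. The estimator $0$ gives $\mathcal R_{n,T}\le M$.

*Step 4: fixed $T$.* Exact relations in $\mathcal M_T(\ell)$ for the coordinate vectors $\ell$ give $\mathcal B_{n,T}=O(n^{-1/2})$. Conversely, suppose $\sqrt n\,\mathcal B_{n,T}$ is bounded along a subsequence. Then each $\mathcal M_T(\ell)$ contains a bounded sequence of flows whose remainders tend to zero. Any weak limit point lies in $\mathcal M_T(\ell)$ and has zero remainder. ∎

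**Proof of Theorem 3.** We evaluate (14). Let $\rho_n$ be the smallest positive integer with $R_0^{H_{\rho_n}}\ge\sqrt n$. Then $|\rho_n-T_n^*|\le C$.

*Case $T<\rho_n$.* Take $R=n^{1/(2H_T)}>R_0$. Proposition 3(a) gives $\mathcal B_{n,T}\le CR/\sqrt n$. The vector in Proposition 3(b), multiplied by $cR/\sqrt n$, is feasible in (14). Hence $\mathcal B_{n,T}\asymp R/\sqrt n$.

*Case $T\ge\rho_n$.* Put $U=T-\rho_n+1$. Let $b$ be feasible in (14), and put $Y_t=\|(Ab)_t\|$, with $Y_t=0$ for $t>T$. Apply Proposition 3(a) with $R=R_0$ to each window $\{\tau,\dots,T\}$, $\tau\le U$, and average:
$$
|\delta|\le\frac CU\sum_{j\ge0}\beta^j\sum_{\tau\le U}Y_{\tau+j}+\frac CU\sum_{j\ge0}R_0^{-H_{\rho_n+j}}\le\frac C{\sqrt{nU}}.
$$
The last step uses the Cauchy–Schwarz inequality and $H_{\rho_n+j}\ge H_{\rho_n}+j$.

For the reverse inequality, apply Proposition 3(b) with $R=R_0$ to the last $\rho_n-1$ periods, and set $h_1=\dots=h_{U+1}=0$. If $\rho_n=1$, set every $h_t=0$. In either case $|\delta|=1$, $\|Ab\|\le C\sqrt U$ and $\|h_{T+1}\|_{(s)}\le C\sqrt n$. Multiplying by $c/\sqrt{nU}$ gives a feasible vector. Hence $\mathcal B_{n,T}\asymp(nU)^{-1/2}$.

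When $|T-T_n^*|\le C$, both expressions in the theorem have order $n^{-1/2}$. We may therefore replace $\rho_n$ by $T_n^*$. Both expressions are at most one, so Theorem 2 gives the risk. The last statement follows from $n^{1/(2H_T)}=\exp\{\mu^{T_n^*-T+1}/(2\nu)\}$. ∎

**Proof of Theorem 4.** Put $U=1+T-T_n^*$ and $a'=a(1-2^{1-Q})$, so that $a+a'>1/2$. Note that $\|\hat A-A\|\le C\Delta=O_p(n^{-a})$.

*Step 1: the pilot estimate.* We have $\|b^0\|\le C\sqrt T$ and $\|\hat Ab^0-\log\hat p\|\le C\Delta$. Compare the first ridge objective at $\hat b$ and at $b^0$. For $\tilde b=b^0-\hat b=(\tilde\delta,\tilde h_1,\dots,\tilde h_{T+1})$, this gives
$$
\|\hat b\|+\|\tilde b\|=O_p(\sqrt T),\qquad\|A\tilde b\|=O_p(\sqrt T\,n^{-a}).
$$
Apply Proposition 3(a) to the last $Q$ periods with $R=n^{a2^{1-Q}}$. Since $H_Q\ge2^{Q-1}$, we obtain $|\tilde\delta|+\|\Pi\tilde h_{\rho+1}\|=O_p(\sqrt T\,n^{-a'})$.

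Define $b'=(\tilde\delta,h_1',\dots,h'_{\rho+1})$ by $h_t'=\tilde h_t-\beta^{\rho+1-t}\int\tilde h_{\rho+1}$. The subtracted constants cancel in (1), so $(A_\rho b')_t=(A\tilde b)_t$ for $t\le\rho$. Also $h'_{\rho+1}=\Pi\tilde h_{\rho+1}$. By (8) and Young's inequality,
$$
\|b'\|=O_p(\sqrt T\,n^{-a'}). \tag{16}
$$

*Step 2: the weights.* By Theorem 3, some $m^*\in\mathcal M_\rho(\ell)$ has $\|m^*\|\le CU^{-1/2}$ and $\|A_\rho^*m^*-\boldsymbol\ell\|=\|r(m^*)\|\le C(nU)^{-1/2}$. Comparing the second ridge objective at $\hat m$ and at $m^*$ gives
$$
\|\hat m\|=O_p(U^{-1/2}),\qquad\|\hat A_\rho^*\hat m-\boldsymbol\ell\|+\|A_\rho^*\hat m-\boldsymbol\ell\|=O_p(n^{-a}). \tag{17}
$$
In particular, $Z(\hat m)-\ell\to0$ in probability. Hence $\|\hat m\|\ge c/\sqrt T$ with probability tending to one.

The first-order condition is $\hat m=\hat A_\rho b^\dagger$, where $b^\dagger=n^{2a}(\boldsymbol\ell-\hat A_\rho^*\hat m)$ has norm $O_p(n^a)$. With $\hat m_0=0$, these two equations imply, for $t\le\rho$,
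$$
(D+1+n^{-2a})\,h_t^\dagger=\sum_d\big(z_d^\top\delta^\dagger+\beta\hat F_{t,d}h_{t+1}^\dagger\big)-\beta\hat F_{t-1}^*\hat m_{t-1}.
$$
The estimated densities are bounded, so $\max_{t\le\rho}\|h_t^\dagger\|_\infty=O_p(n^a)$. It follows that $\max_t\|\hat m_t\|_\infty=O_p(n^a)$.

*Step 3: bias.* Condition on the first half of the sample. The terms of $\hat\psi$ that involve $\hat V$ have mean
$$
-\sum_{t\le\rho}\big\langle\hat m_tq_t/\hat q_t,\ \big((A-\hat A)\hat b\big)_t\big\rangle.
$$
Replacing $q_t/\hat q_t$ by one changes this by $O(\|\hat m\|\|\hat b\|\Delta^2)$. Together with (2) and (15), this shows that the conditional mean of $\hat\vartheta-\ell^\top\theta$ is
$$
\langle A_\rho^*\hat m-\boldsymbol\ell,\ b'\rangle+O\big(\|\hat m\|(1+\|\hat b\|)\Delta^2\big).
$$
By (16) and (17), this is $O_p(\sqrt T\,n^{-a-a'})$. Since $T\le\log n$, it is $o_p(\|\hat m\|/\sqrt n)$.

*Step 4: variance.* Write $m=\hat m$. Let $\psi$ be $\hat\psi$ with the true $q$, $\pi$, $F$ and $V$, keeping $m$. Additive constants in $\hat V_{t+1}$ cancel from $\hat\psi$, and $f_t$ is bounded. The conditional root mean square of $\hat\psi-\psi$ is therefore at most
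$$
C\sqrt T\,\|m\|\big\{\Delta(1+\|\hat b\|)+\|b'\|\big\}=o_p(\|m\|). \tag{18}
$$

Put $m_t^\circ=m_t-p_t\bar m_t$. Then
$$
\psi=\sum_{t\le\rho}\frac{m_t^\circ}{q_t}(x_t,d_t)-\beta\sum_{t\le\rho}\frac{m_t}{q_t}(x_t,d_t)\big\{V_{t+1}(x_{t+1})-F_{t,d_t}V_{t+1}(x_t)\big\}.
$$
These $2\rho$ terms are martingale differences when ordered in time. Thus $c\|m^\circ\|^2\le\operatorname{Var}\psi\le C\|m\|^2$.

By (3) and (17), the equations $\bar m_1=0$ and $\bar m_{t+1}=\beta F_t^*(p_t\bar m_t)+\beta F_t^*m_t^\circ$ hold up to errors of total norm $O_p(n^{-a})$. The maps $u\mapsto F_t^*(p_tu)$ do not increase the $L^1$ norm and are bounded from $L^1$ to $L^\infty$. As in (8), it follows that $\|m\|\le C\|m^\circ\|+O_p(n^{-a})$. Since $\|m\|\ge c/\sqrt T$, we have $\operatorname{Var}\psi\asymp\|m\|^2$ with probability tending to one.

*Step 5: normality.* By Steps 2 and 4,
$$
\frac{\sup|\psi|}{\sqrt{n\operatorname{Var}\psi}}=O_p(T^{3/2}n^{a-1/2})=o_p(1).
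$$
Conditionally on the first half, Lindeberg's theorem therefore applies to $\mathbb P_n\psi$. Chebyshev's inequality shows that the sample variance of $\psi$, divided by $\operatorname{Var}\psi$, tends to one. By (18), both conclusions carry over to the centered $\hat\psi$. Step 3 removes the bias, and (17) gives the order of $\widehat{se}$. ∎

### A.4 Proofs for Section 5

**Proof of Proposition 4.** The proof of Theorem 2 uses only that the transition densities are bounded and that the $q_t$ are smooth and bounded away from zero. It therefore applies to the state $(x,y)$, with the operator
$$
(A^+b)_t(x,y,d)=z_d(x)^\top\delta+z^+(x,y,d)^\top\delta^++\beta F_{t,d}[h_{t+1}(\cdot,d)](x)-h_t(x,y).
$$
Restricting (14) to $\delta^+=0$ and to functions $h_t$ that do not depend on $y$ gives the lower bound.

For the upper bound, let $b$ be feasible and put $Y_t=\|(A^+b)_t\|$. Subtract the equation at $y=0$ from the equation at $y$. The case $d=0$ gives $\|h_t(\cdot,y)-h_t(\cdot,0)\|\le CY_t$ for $t\le T$. The other actions then give $|\delta^+|\le CY_t$ for every $t$, so $|\delta^+|\le C(nT)^{-1/2}$.

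The vector $b'=(\delta,h_1(\cdot,0),\dots,h_T(\cdot,0))$ satisfies $\|(Ab')_t\|\le C(Y_t+Y_{t+1})$ for $t<T$, and $\|h_T(\cdot,0)\|\le C$. Hence $|\delta|\le C\mathcal B_{n,T-1}$. Theorem 3 completes the proof. ∎

**Proof of Proposition 5.** The proof of Proposition 2 is unchanged, because $\Omega(j)\ge j$. Write $\Omega$ also for the diagonal operator, and keep the definition of $N_J$. We use the inequalities
$$
\Omega(2^lu)\ge2^l\Omega(u),\qquad\Omega(Lu)\le L\,\Omega(u)^L\qquad(u\ge1).
$$
By the first, Lemma 1 holds with $\Omega^{-u}$ and $\Omega(I)^{-u}$ in place of $\Lambda^{-u}$ and $I^{-u}$.

In the proof of Proposition 3(a), take $g_t=\Omega^{-\gamma}\Pi h_{t+1}$. The first term on the right of (10) becomes $C\Omega(J)^{L\alpha}Y_t$. The second is at most $C\Omega(J)^{1-\alpha-\gamma}N_{J'}(g_{t+1})$ for $t<T$, and at most $C\Omega(J)^{1-\gamma}\|h_{T+1}\|$ for $t=T$. So (11) holds with $\lambda_t=\Omega(J_t)^{L\alpha}$ and the exponents
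$$
\mu_-=1+\frac{\alpha+\gamma-1}{L\alpha},\qquad\nu_-=1+\frac{\gamma-1}{L\alpha}.
$$

In the construction for Proposition 3(b), replace $\Lambda^{\pm\alpha}$ and $\Lambda^\gamma$ by the same powers of $\Omega$. With $\lambda_t=\Omega(J_t)^\alpha$, we again have $\|(Ab)_t\|\le CS_t/\lambda_t$, and (13) holds with the exponents
$$
\mu_+=1+\frac{L(\alpha+\gamma)}\alpha,\qquad\nu_+=1+\frac{L\gamma}\alpha.
$$
Because $\mu_+>L+1$, for large $R_0$ we have $\Omega(J_{t+1})\ge\Omega(J_t)^{\mu_+}\ge\Omega(LJ_t)$. Thus $J_{t+1}\ge LJ_t$, as the construction requires.

Parts (a) and (b) of Proposition 3 therefore hold with $H_T^-=\nu_-\mu_-^{T-1}$ and $H_T^+=\nu_+\mu_+^{T-1}$, respectively. By (14),
$$
\sqrt n\,\mathcal B_{n,T}\le C\max\{R_0,\ n^{1/(2H_T^-)}\},
$$
and $\sqrt n\,\mathcal B_{n,T}\ge c\,n^{1/(2H_T^+)}$ whenever $n^{1/(2H_T^+)}\ge R_0$. Theorem 2 gives the result. ∎
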